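\documentclass[11pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\begin{document}

\title{Kolmogorov-Arnold approximation by bisection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Schmidt-Hieber showed that H\"older functions of $d$ variables can be approximated efficiently by a ReLU network of Kolmogorov-Arnold type, in which a deep and narrow interior part feeds a single number into a shallow outer part. His proof passes through an exact representation on the Cantor set and a smoothness estimate for the outer function. We give a one-page proof that needs neither. The interior function is defined by a one-line bisection recursion, and the outer function is a linearly interpolated table of function values. The depth is the same as in the original theorem, while the widths, the weight bound and the error bound are slightly better.
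\end{abstract}

\paragraph{Keywords:} deep ReLU networks; Kolmogorov-Arnold representation; approximation rates; bisection.

\section{Introduction}

How much of the Kolmogorov-Arnold (KA) representation does a ReLU network need? The representation \cite{Kolmogorov} builds every continuous function on $[0,1]^d$ from sums and univariate functions. Schmidt-Hieber \cite{SH} derived a variant in which the outer function inherits smoothness from the represented function. He used it to approximate functions $f:[0,1]^d\to\R$ that satisfy, for some $0<\beta\leq 1$ and $Q\geq 0,$
\begin{align}
	|f(\bx)-f(\by)|\leq Q|\bx-\by|_\infty^\beta, \quad \bx,\by\in[0,1]^d.
	\label{eq.hoelder}
\end{align}
His main result is the following. The architecture lists the number of hidden layers and then the widths of all layers, and $\|\cdot\|_p$ is the norm of $L^p([0,1]^d).$

\begin{thm}[Theorem 3 in \cite{SH}]
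\label{thm.SH}
Let $K$ be a positive integer and $1\leq p<\infty.$ For every $f$ satisfying \eqref{eq.hoelder}, there is a ReLU network $\wt f$ with architecture
\begin{align*}
	\big(2K+3,(d,4d,\ldots,4d,d,1,2^{Kd}+1,1)\big),
\end{align*}
whose weights have absolute value at most $2(Kd\vee\|f\|_\infty)2^{K(d\vee(p\beta))},$ and for which
\begin{align*}
	\|f-\wt f\,\|_p\leq 2\big(Q+\|f\|_\infty\big)2^{-\beta K}.
\end{align*}
\end{thm}

The proof in \cite{SH} first represents $f$ exactly through a space-filling curve on the Cantor set, shows that the outer function is H\"older continuous, and bounds the effect of truncating the interior function. The network then extracts binary digits by a coupled recursion for digit and remainder, and a separate exceptional set is estimated for each digit. Finally, the outer function is interpolated at points of the Cantor set, and the interpolating units are rescaled to meet the weight bound.

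The aim of this note is a direct proof. It rests on two observations. The first one is familiar from \cite{SYZ}: if the interior function returns the number of the grid cube containing the input, then the outer function is just a table, and its smoothness plays no role. The remaining task is to compute this number within the depth, width and weight size that Theorem \ref{thm.SH} allows. The second observation is that bisection does this. It leaves the input unchanged and compares it only with integers. There is therefore just one variable to update, and one condition on the input makes all comparisons exact.

Section \ref{sec.bisection} contains the bisection lemma and Section \ref{sec.network} the proof of the theorem. Neither uses any outside result. In Section \ref{sec.lit} we record which ingredients are borrowed and compare the argument with the closest constructions.

\section{An interior function from bisection}
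\label{sec.bisection}

Write $x_+=\max(x,0).$ Fix a positive integer $K$ and a real number $M\geq 1,$ and set $N:=2^K$ and $m_j:=2^{K-j}.$ For $t\in\R,$ define $n_j=n_j(t)$ by $n_0:=0$ and
\begin{align}
	n_j:=n_{j-1}+m_j\big(1-M(n_{j-1}+m_j-t)_+\big)_+, \quad j=1,\ldots,K.
	\label{eq.recursion}
\end{align}

\begin{lem}
\label{lem.floor}
If $0\leq t<N$ and $t-\lfloor t\rfloor\leq 1-1/M,$ then $n_K(t)=\lfloor t\rfloor.$
\end{lem}

\begin{proof}
Any integer above $t$ exceeds $t$ by at least $1/M.$ Hence
\begin{align}
	\big(1-M(k-t)_+\big)_+=\mathbf{1}(k\leq t), \quad \text{for every integer } k.
	\label{eq.compare}
\end{align}
We claim that $n_j$ is an integer and that $t\in I_j:=[n_j,n_j+m_j).$ This holds for $j=0.$ If it holds for $j-1,$ then the midpoint $k=n_{j-1}+m_j$ of $I_{j-1}$ is an integer. By \eqref{eq.compare}, $n_j=k$ if $k\leq t,$ and $n_j=n_{j-1}$ otherwise. So $n_j$ is an integer and $I_j$ is the half of $I_{j-1}$ that contains $t.$ Since $m_K=1,$ the case $j=K$ gives the result.
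\end{proof}

\section{Deep ReLU networks and bisection}
\label{sec.network}

We follow the conventions of \cite{SH}. A ReLU network with architecture $(L,(p_0,\ldots,p_{L+1}))$ has $p_0$ inputs, $L$ hidden layers of widths $p_1,\ldots,p_L,$ and $p_{L+1}$ outputs. A hidden unit returns the positive part of an affine function of the preceding layer, and an output unit returns an affine function of the last hidden layer. By weights we mean all coefficients of these affine functions, including the constant terms.

\begin{thm}
\label{thm.main}
Let $d,K$ be positive integers and $1\leq p<\infty.$ For every $f$ satisfying \eqref{eq.hoelder}, there is a ReLU network $\wt f$ with architecture
\begin{align*}
	\big(2K+3,(d,3d,\ldots,3d,d,1,2^{Kd},1)\big),
\end{align*}
whose weights have absolute value at most $\max(2^{Kd},\,d2^{K\beta p},\,4\|f\|_\infty),$ and for which
\begin{align*}
	\|f-\wt f\,\|_p\leq 2^{1/p}Q\,2^{-\beta K}.
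\end{align*}
\end{thm}

\begin{proof}
Take $M:=dN^{\beta p}$ in \eqref{eq.recursion}. The map $\ell(\bk):=\sum_{i=1}^dN^{i-1}k_i$ is a bijection from $\{0,\ldots,N-1\}^d$ to $\{0,\ldots,N^d-1\}.$ Set $g(\ell(\bk)):=f(\bk/N).$ Extend $g$ to a continuous function on $\R$ that is linear between consecutive integers and constant on each side of $[0,N^d-1].$ Define
\begin{align}
	\wt f(\bx):=g\Big(\sum_{i=1}^dN^{i-1}n_K(Nx_i)\Big), \quad \bx\in[0,1]^d.
	\label{eq.approximant}
\end{align}
Part (A) bounds the error and part (B) writes $\wt f$ as a network.

{\it (A):} Let $G$ be the set of $\bx\in[0,1)^d$ with $Nx_i-\lfloor Nx_i\rfloor\leq 1-1/M$ for all $i.$ Each of these $d$ conditions fails on a set of measure $1/M,$ so $[0,1]^d\setminus G$ has measure at most $d/M=N^{-\beta p}.$ For $\bx\in G,$ Lemma \ref{lem.floor} gives $\wt f(\bx)=f(\bk/N)$ with $k_i=\lfloor Nx_i\rfloor,$ and thus $|f(\bx)-\wt f(\bx)|\leq QN^{-\beta}.$ Since $g$ takes its values in $[\min f,\max f],$ we also have $|f-\wt f\,|\leq\max f-\min f\leq Q$ on the whole cube. Therefore
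\begin{align*}
	\|f-\wt f\,\|_p^p\leq (QN^{-\beta})^p+Q^pN^{-\beta p}=2Q^p2^{-\beta Kp}.
\end{align*}

{\it (B):} Each coordinate $x_i$ receives three units in each of the first $2K$ hidden layers. With $t=Nx_i$ and $j=1,\ldots,K,$ their outputs are
\begin{align*}
	\text{layer } 2j-1:&\qquad t, \quad n_{j-1}, \quad u_j:=(n_{j-1}+m_j-t)_+,\\
	\text{layer } 2j:&\qquad t, \quad n_{j-1}, \quad v_j:=(1-Mu_j)_+.
\end{align*}
Here $n_j=n_{j-1}+m_jv_j$ is a linear function of layer $2j,$ so it can be substituted into the units of layer $2j+1.$ The numbers $t$ and $n_j$ are non-negative and pass through the activation unchanged. Layer $2K+1$ returns the $d$ values $n_K(Nx_i),$ and layer $2K+2$ returns the non-negative sum $y$ inside the brackets in \eqref{eq.approximant}. The last hidden layer and the output are given by
\begin{align*}
	g(y)=g(0)+\sum_{k=0}^{N^d-1}\big(g(k+1)-2g(k)+g(k-1)\big)(y-k)_+.
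\end{align*}
This identity holds because both sides are continuous and piecewise linear, agree for $y\leq 0,$ and have the same changes of slope. The output weights are bounded in absolute value by $4\|f\|_\infty.$ Every other weight is either $-M$ or an integer of absolute value at most $N^d.$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.SH}]
Add units with zero weights to the network of Theorem \ref{thm.main} until it has the required widths. As $Kd\geq 1,$ each of $2^{Kd},$ $d2^{K\beta p}$ and $4\|f\|_\infty$ is at most $2(Kd\vee\|f\|_\infty)2^{K(d\vee(p\beta))}.$ Moreover, $2^{1/p}Q\leq 2(Q+\|f\|_\infty).$
\end{proof}

The approximation \eqref{eq.approximant} keeps the structure emphasized in \cite{SH}. It has KA form with one interior and one outer function, and almost all layers are spent on the interior function. Only the output weights depend on $f,$ and they do so linearly. What has been given up is the smoothness of $g.$ For $d\geq 2,$ consecutive integers can label distant cubes, so $g$ may change by an amount of order $Q$ from one knot to the next. This is harmless: on $G,$ the function $g$ is evaluated only at its knots, and outside $G,$ only its range matters.

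Whether the Cantor set construction extends to anisotropic smoothness is left open in \cite{SH}. For \eqref{eq.approximant}, only the grid has to be changed. Suppose that $|f(\bx)-f(\by)|\leq Q\max_i|x_i-y_i|^{\beta_i}$ with $0<\beta_i\leq 1,$ and let $0<\eps<1.$ Take $M=d\eps^{-p},$ and let $N_i=2^{K_i}$ be the smallest power of two with $N_i^{-\beta_i}\leq\eps.$ Apply $K_i$ bisection steps to $N_ix_i,$ and carry the result forward until all coordinates are finished. Give the grid point $(k_1/N_1,\ldots,k_d/N_d)$ the label $\sum_iN_1\cdots N_{i-1}k_i.$ Part (A) then holds with $\eps$ in place of $N^{-\beta}.$ The error is at most $2^{1/p}Q\eps,$ there are $2\max_iK_i+3$ hidden layers, and the last of them has $N_1\cdots N_d\leq 2^d\eps^{-\sum_i1/\beta_i}$ units.

\section{Related literature}
\label{sec.lit}

Theorem \ref{thm.SH} and its architecture are due to \cite{SH}, which contains the only earlier proof of this precise statement that we know of. That proof depends on Theorem 2 and Lemma 4 of the same article. The exact representation in its Theorem 2 is of independent interest and is neither used nor reproved here. For extensions of it, see \cite{vdPol}.

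The scheme of numbering the cubes of a grid, looking up a function value, and discarding thin strips along the cube boundaries is not new. We take it from Shen, Yang and Zhang \cite{SYZ}, who call the strips the trifling region. Part (A) is essentially their error decomposition, and the similarity of their network to the KA construction is already discussed in \cite{SH}. The same scheme underlies the encoder and memorizer of Park, Yun, Lee and Shin \cite{PYLS}. It also appears, with weight bounds and for general rectangular grids, in Proposition 3.1 of Hernandez and Zuazua \cite{HZ}, where the depth is linear in the number of cells. Nagler \cite{Nagler} gives a recent account of these tools, including the standard formula for $g$ in part (B), and obtains optimal rates with width and depth specified up to constant factors. These results concern other architectures than the one in Theorem \ref{thm.SH}. The same applies to the anisotropic rates in \cite{SN}.

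The closest relative of Lemma \ref{lem.floor} is Lemma 7 of Siegel \cite{Siegel}. In base two, it computes the number of the cube outside thin strips with $2K$ layers, by a variant of the bit extraction method of Bartlett, Maiorov and Meir \cite{BMM}. Combining it with linear interpolation is the shortest way we know to obtain the rate of Theorem \ref{thm.SH}, for a network of this shape, from earlier work. That lemma has width $9d,$ however, and states no bound on the weights.

Bisection is of course classical, and the nested ramp in \eqref{eq.compare} is a common device. The decisions $v_j$ are the binary digits of the input, so \eqref{eq.recursion} may be read as a rearrangement of bit extraction. The simplification beyond the known scheme lies in this rearrangement. Bit extraction removes a digit, rescales the remainder and accumulates the output separately. Its analysis has to follow these quantities together and check that each successive remainder avoids the ramp. In \eqref{eq.recursion}, no remainder is carried and the only variable is the output itself. The single identity \eqref{eq.compare} covers all $K$ steps before the induction starts, and the width and the weights can be read off from the recursion. For the same reason, the factor $K$ in the original weight bound, which pays for a union of $K$ exceptional sets, is absent from Theorem \ref{thm.main}.

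\end{document}
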